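# Globally Optimal Device Selection and Resource Allocation for Wireless Federated Meta-Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each round of federated meta-learning (FML) over an OFDMA uplink requires a joint choice of devices, resource blocks, transmission powers and CPU frequencies. This is a non-convex mixed-integer program, and the existing algorithm carries no global guarantee. In this paper, we show that its global optimum can be found by solving $O(n^2M)$ assignment problems, for $n$ devices and $M$ resource blocks. This holds with frequency-selective channels and device-specific power limits. Moreover, one list of polynomial size contains an optimal allocation for every weighting of learning progress, energy and time. We then study the harder model in which only the selected devices compute. By a signed counting argument on planar subdivisions, we prove that it too is solvable in polynomial time when the devices' contributions and computation costs form a point set in convex position. The same argument answers Rote's question on partial matchings under translation for point sets in convex position. Finally, we show that the existing iterative method can be arbitrarily far from optimal, and that no polynomial list exists if contributions depend on the resource block.

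## I. Introduction

Federated learning [2] and its meta-learning variants [3] train a shared model on data that remain on edge devices. Over a wireless uplink, only a few devices can report in each round. The server must therefore weigh the progress a device offers against the energy and delay of its upload.

Yue *et al.* [1] formulate this trade-off for their FML algorithm, NUFM, as a mixed-integer non-linear program. They solve the computation part in closed form. For the radio part, they alternate between a bipartite matching and a power update, and prove that the objective improves monotonically. Whether the global optimum can be computed efficiently was left unanswered.

The difficulty is that the matching and the upload duration depend on each other. A fixed duration leaves an assignment problem, but varying the duration produces a *parametric* assignment problem. Such problems can have superpolynomially many optimal solutions [11], [12].

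In this paper, we resolve the question in two steps. 1) We use the fact that a contribution belongs to a device and not to a channel, which limits how often the optimal matching can change. 2) When computation also depends on the selection, two parameters vary at once, and we count the optimal matchings by a discrete form of Stokes' theorem.

Our contributions are as follows.

- We solve the problem of [1] to global optimality with at most $2nM(n+2)$ assignment problems (Theorem 1). We also compute a polynomial list of allocations that serves all weights simultaneously (Theorem 2).
- We prove a polynomial bound for two-parameter assignment problems whose device features are in convex position (Theorem 3). This solves the model with selection-dependent computation in that case (Theorem 4).
- We extend the result to fractional and deadline-constrained objectives, and give examples that mark its limits.

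These results concern the optimization within a round. We do not settle the convergence of NUFM across rounds. For selection-dependent computation with arbitrary devices, our bound is exponential in the number of devices that violate convex position.

Section II discusses earlier work, and Section III states the model. Sections IV and V treat the two problems. Section VI covers other objectives, Section VII gives worst-case examples, and Section VIII concludes.

## II. Related Work

Resource allocation for wireless federated learning has been studied under many formulations [4]–[7]. Chen *et al.* [4] reduce a model with hard delay and energy limits to one bipartite matching. Wen *et al.* [8] solve an over-the-air scheduling problem exactly by enumerating its power bottleneck. In [1], the delay is a continuous variable and need not be set by any power limit, so such an enumeration is insufficient. General subcarrier and power allocation is NP-hard [9].

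Parametric optimization is surveyed in [10]. We use the search procedure of Eisner and Severance [15]. The rank argument in Lemma 3 is not new. It is the idea behind Rote's bound for partial matchings under translation along a line [13], and behind the bound of Dütting *et al.* for gross-substitutes contracts [14]. We adapt it to the wireless problem and amortize it over the power limits.

For two parameters, Rote asked whether the number of optimal partial matchings is polynomial. The general bound of Ben-Avraham *et al.* [16] is exponential in the matching size. We know of no earlier polynomial bound for convex position. Our count is inspired by the tilings by sums of vertices of a convex polygon in [17]. Those tilings have no counterpart of the parallelograms formed by non-crossing chords that arise here.

## III. Preliminaries and Assumptions

### A. System Model

There are $n$ devices and $M$ resource blocks (RBs). Device $i$ has a known contribution $u_i\in\mathbb R$. Its local update takes $c_iD_i$ CPU cycles. At frequency $\nu_i\le\nu_i^{\max}$, it needs time $c_iD_i/\nu_i$ and energy $\iota_ic_iD_i\nu_i^2/2$.

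An *allocation* $z$ is a set of pairs $(i,m)$ that uses each device and each RB at most once. If $(i,m)\in z$, device $i$ uploads $S$ bits with power $p_i\le p_i^{\max}$ at rate
$$B\log_2(1+h_{i,m}p_i/N_m).$$
Here $h_{i,m}$ is the channel gain, and $N_m$ is the noise plus interference. The model of [1] is the case $h_{i,m}=h_i$.

Define
$$\gamma=\frac{S\ln2}{B},\qquad a_{i,m}=\frac{N_m}{h_{i,m}},\qquad \sigma_{i,m}=\frac{p_i^{\max}}{a_{i,m}},\qquad w_i=\frac{\iota_i(c_iD_i)^3}{2},\qquad \theta_i=\frac{c_iD_i}{\nu_i^{\max}}.$$
Thus $a_{i,m}$ is the power needed per unit of signal-to-noise ratio (SNR), and $\sigma_{i,m}$ is the largest attainable SNR. Write $U(z)$, $A(z)$ and $W(z)$ for the sums of $u_i$, $a_{i,m}$ and $w_i$ over $z$. Write $\sigma(z)$ for the least $\sigma_{i,m}$ in $z$.

### B. Problem Formulation

Let $E^{cp},E^{co}$ be the total computation and upload energies. Let $T^{cp},T^{co}$ be the longest computation and upload times. The problem of [1] is
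$$\mathrm{(P)}\qquad\max_{z,p,\nu}\ U(z)-\eta_1(E^{cp}+E^{co})-\eta_2(T^{cp}+T^{co}).$$

In (P) every device computes, because NUFM derives $u_i$ from the local update. When contributions are known in advance, only the selected devices need to compute. We call that problem (P′).

### C. Standard Algorithm

The IVES algorithm of [1] starts from the longest full-power upload time. It finds the best matching for the current duration, optimizes the powers of that matching, and repeats with the resulting duration.

### D. Assumptions

**Assumption 1 (Positivity).** All parameters other than the $u_i$ are positive.

**Assumption 2 (Selection size).** The admissible family $\mathcal Z$ consists either of all allocations (*free size*) or of those with exactly $k$ devices, where $1\le k\le\min\{n,M\}$ (*fixed size*).

Set $Q=nM$ in the first case and $Q=k(n-k)$ in the second. For a set $\mathcal G$ of pairs, $\mathcal Z(\mathcal G)$ denotes the admissible allocations contained in $\mathcal G$.

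We count arithmetic operations, comparisons and logarithms. The Hungarian method solves an assignment problem, also with lexicographic weights, in $O((n+M)^3)$ operations [18]. As in [1], each candidate's power requires one monotone scalar equation, which bisection solves to any desired accuracy.

## IV. Globally Optimal Resource Allocation

In this section, we eliminate the continuous variables, count the allocations that can be optimal, and present the algorithm.

### A. Elimination of Powers and Frequencies

**Lemma 1.** For a nonempty allocation $z$, it is optimal to give all selected devices the same SNR $s\le\sigma(z)$. Then $U-\eta_1E^{co}-\eta_2T^{co}$ equals
$$G(z,s)=U(z)-\lambda(s)A(z)-\frac{\gamma\eta_2}{\ln(1+s)},\qquad \lambda(s)=\frac{\gamma\eta_1s}{\ln(1+s)}.\tag{1}$$
The best $s$ is $\min\{\sigma(z),s^\circ\}$, where $s^\circ$ solves
$$(1+s)\ln(1+s)-s=\frac{\eta_2}{\eta_1A(z)}.$$

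Likewise, it is optimal for all computing devices to finish at the same time $t\ge\max\theta_i$. If their $w_i$ sum to $W$, the computation cost is $\eta_1W/t^2+\eta_2t$. It is least at $t=\max\{\max\theta_i,(2\eta_1W/\eta_2)^{1/3}\}$.

*Sketch of Proof.* A device that finishes early can save energy by slowing down. See Appendix A.

Lemma 1 restates the straggler analysis of [1]. It reduces (P) to comparing $\max_{z,s}G(z,s)$ with the value $0$ of the empty allocation, when the latter is admissible.

### B. Counting the Optimal Allocations

Number the distinct values among $u_1,\dots,u_n$ by consecutive integers in increasing order. For free size, include $0$ among the values and give it the number $0$. Let $R(z)$ be the sum of the numbers of the selected devices.

**Lemma 2.** The values of $R$ on $\mathcal Z$ span a range of at most $Q$. For $z,z'\in\mathcal Z$, the symmetric difference $z\triangle z'$ splits into disjoint *exchanges* with the following properties.

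1. Applying any collection of the exchanges to $z$ gives an allocation in $\mathcal Z$.
2. Each exchange adds at most one device and removes at most one. For fixed size, it does both or neither.
3. An exchange changes $R$ by at most $n$, with the same sign as the change of $U$.

*Sketch of Proof.* The exchanges are the simple cycles of a difference of two flows. See Appendix B.

For $\lambda>0$, call $z\in\mathcal Z(\mathcal G)$ *$\lambda$-best* if it maximizes $U-\lambda A$ and has the least $A$ among the maximizers. The pairs $(U,A)$ of such allocations are the *frontier points* of $\mathcal G$. There is one for each linear piece of the convex function $\lambda\mapsto\max(U-\lambda A)$.

**Lemma 3.** All $\lambda$-best allocations have the same value of $R$, denoted $\rho_{\mathcal G}(\lambda)$. As $\lambda$ increases, this value changes exactly when the frontier point changes, and then it decreases. Hence $\mathcal G$ has at most $Q+1$ frontier points.

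**Lemma 4.** If $\mathcal G'$ is obtained by deleting $d$ pairs from $\mathcal G$ and $\mathcal Z(\mathcal G')\ne\emptyset$, then
$$\rho_{\mathcal G'}(\lambda)\le\rho_{\mathcal G}(\lambda)+nd.$$

*Sketch of Proof.* Both lemmas follow by examining one exchange at a time. See Appendix C.

As the SNR grows, energy becomes more expensive and $R$ falls. Power limits can push $R$ back up, but by Lemma 4 each pair does so only once and by at most $n$.

### C. A Globally Optimal Algorithm

Let $0=\sigma_0<\sigma_1<\cdots$ consist of $0$ and the distinct values $\sigma_{i,m}$. For $s\in(\sigma_{l-1},\sigma_l]$, the usable pairs form the set
$$\mathcal G_l=\{(i,m):\sigma_{i,m}\ge\sigma_l\}.$$
Put $\lambda_l=\lambda(\sigma_l)$ and $\lambda_0=\gamma\eta_1$.

**Algorithm 1.**

1. For each $l\ge1$ with $\mathcal Z(\mathcal G_l)\neq\emptyset$, record a $\lambda_{l-1}$-best allocation $z$ and a $\lambda_l$-best allocation $z'$ of $\mathcal G_l$. If their frontier points differ, call Refine$(z,z')$.
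2. Optimize the powers of every recorded allocation by Lemma 1. Return the best one, together with the frequencies from Lemma 1.

*Refine$(z,z')$.* Set $\lambda=\frac{U(z)-U(z')}{A(z)-A(z')}$ and compute a $\lambda$-best allocation $z''$. If $z''$ has a larger value of $U-\lambda A$ than $z$, record it and call Refine$(z,z'')$ and Refine$(z'',z')$.

**Theorem 1.** Algorithm 1 returns a global optimum of (P) after solving at most $2nM(n+2)$ assignment problems.

**Theorem 2.** There is a list of at most $nM(Q+1)$ allocations that contains an optimal allocation of (P) for every choice of $\eta_1,\eta_2$ and $S$. It can be computed with at most $2nM(Q+1)$ assignment problems, using only rational operations on $u_i$, $a_{i,m}$ and $\sigma_{i,m}$.

*Sketch of Proof.* An optimal allocation maximizes $U-\lambda(s)A$ on some $\mathcal G_l$. Lemmas 3 and 4 bound the number of such allocations. See Appendix D.

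Theorem 2 allows the server to change its priorities or its payload without solving any further matching problem.

## V. Selection-Dependent Computation

In (P′), Lemma 1 gives the objective
$$G(z,s)-\frac{\eta_1}{t^2}W(z)-\eta_2t.\tag{2}$$
For fixed $s$ and $t$, this is linear in $(U,W,A)$. The relevant allocations are now the vertices of a three-dimensional polytope, and no single ranking of the devices controls them.

### A. A Two-Parameter Bound

We say that points are in *convex position* if they lie on the boundary of their convex hull. Repeated and collinear points are allowed.

**Theorem 3.** Let $v_1,\dots,v_n\in\mathbb R^2$ be in convex position after the removal of $r$ points. Let the $a_{i,m}$ be arbitrary real numbers, and write $v(z)=\sum_{(i,m)\in z}v_i$. For fixed size $k$ and any $\mathcal G$, the polytope
$$\Pi=\operatorname{conv}\{(v(z),A(z)):z\in\mathcal Z(\mathcal G)\}$$
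has $O(2^rk^2n^4)$ vertices.

*Sketch of Proof.* After a perturbation, the lower faces of $\Pi$ tile a polygon with triangles and parallelograms. We construct an integer substitute for area that equals $1$ on every triangle and is nonnegative on every parallelogram. Its total is a boundary sum, which bounds the number of triangles. Each parallelogram corresponds to a crossing of two lines that can be traced to triangles or to the boundary. See Appendix E.

The bound does not depend on the magnitudes of the data. Ordinary area would not give this, since the tiles can be arbitrarily small.

**Corollary 1.** Let $X$ be a set of $n$ planar points in convex position, and let $Y$ be any set of $k\le n$ planar points. There are $O(k^2n^4)$ injections $Y\to X$ such that, for every translation of $Y$, one of them minimizes the sum of squared distances.

### B. Solution to (P′)

**Theorem 4.** Suppose the points $(u_i,w_i)$ are in convex position after the removal of $r$ of them. Then a list containing an optimal allocation of (P′) for all $\eta_1,\eta_2,S$ can be computed in $2^{O(r)}\operatorname{poly}(n,M)$ operations.

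*Sketch of Proof.* We fix the selection size and the tightest power and CPU limits, and enumerate the vertices of $\Pi$. See Appendix F, which also proves Corollary 1.

Two natural cases have $r=0$.

- **Data-size contributions.** If $u_i=D_i$ and the coefficients $\iota_i,c_i$ are common to all devices, the points lie on a convex cubic curve.
- **Two computation classes.** If the $w_i$ take two values, the points lie on two parallel lines, whatever the contributions.

In both cases the channels, power limits and CPU limits are arbitrary.

## VI. Extension to Other Objectives

The descent bound in [1] involves the average contribution of the selected devices, whereas (P) uses their sum. A server may also prefer to maximize progress per unit cost. The same lists cover both objectives.

**Corollary 2.** Fix the size $k$. Let $\Psi(U,E^{co},T^{co})$ be nondecreasing in $U$, nonincreasing in $E^{co}$, and quasi-convex in $(U,E^{co})$ for each $T^{co}$. Then every feasible choice of allocation and powers is matched or exceeded in $\Psi$ by an allocation from Theorem 2 with a common SNR.

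*Sketch of Proof.* At a fixed SNR, every allocation is dominated by a convex combination of frontier points. See Appendix F.

Examples are
$$\frac Uk-\eta_1E^{co}-\eta_2T^{co}\qquad\text{and}\qquad\frac{\max\{U,0\}}{C+\eta_1E^{co}+\eta_2T^{co}},\quad C\ge0,$$
with or without a deadline on $T^{co}$.

A hard budget on total energy is not covered. With a deadline and $n$ identical RBs, maximizing $U$ under such a budget is the knapsack problem.

## VII. Worst-Case Examples

We now examine the existing algorithm and the limits of our bounds. All proofs are in Appendix G.

**Proposition 1.** With two devices and one RB, the gap between IVES and the optimum can be arbitrarily large.

**Proposition 2.** For every fixed size $k=M\le n$, there is an instance with $h_{i,m}=h_i$ in which every list valid for all weights has at least $k(n-k)+1$ allocations.

Thus Lemma 3 is tight for fixed size, even in the channel model of [1].

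**Proposition 3.** Suppose contributions $u_{i,m}$ may depend on the RB. Then there are instances with $n=M=k$ in which every list valid for all weights has $2^{\Omega(\log^2n)}$ allocations.

Channel gains may therefore vary freely across RBs in Theorem 2, but contributions may not.

## VIII. Conclusion

We have shown that joint device selection and resource allocation for wireless FML, although non-convex, can be solved to global optimality in polynomial time. The result extends to selection-dependent computation under convex position, through a new bound for two-parameter assignment problems.

It remains open whether Theorem 3 holds with a polynomial bound for arbitrary point sets. That would solve (P′) for all device populations and answer Rote's question in full.

## Appendix A: Proof of Lemma 1

At SNR $s$, the pair $(i,m)$ needs time $\gamma/\ln(1+s)$ and energy $a_{i,m}\gamma s/\ln(1+s)$. The energy increases with $s$. Lowering every SNR to the smallest one therefore preserves feasibility and $T^{co}$, and does not increase $E^{co}$. This gives (1).

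The derivative of $(\eta_1As+\eta_2)/\ln(1+s)$ has the sign of
$$\eta_1A\big((1+s)\ln(1+s)-s\big)-\eta_2.$$
This expression increases from $-\eta_2$ to $+\infty$, which yields the stated SNR.

A device that finishes computing at time $t$ uses energy $w_i/t^2$, and this requires $t\ge\theta_i$. Hence all devices should finish together. Differentiating the convex function $\eta_1W/t^2+\eta_2t$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

For free size, suppose the $u_i$ take $n_+$ distinct positive values and $n_-$ distinct negative values. Then $-Mn_-\le R\le Mn_+$, and $n_++n_-\le n$.

For fixed size, sort the devices' numbers as $b_1\le\dots\le b_n$. Consecutive terms differ by at most one. The range of $R$ is therefore at most
$$\sum_{j=1}^k(b_{n-k+j}-b_j)\le k(n-k).$$

Represent an allocation as an integral flow on unit-capacity arcs from a source to the devices, from the devices to the RBs, and from the RBs to a sink. For free size, add a return arc from the sink to the source.

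The difference of two such flows is a circulation. It decomposes into simple unit cycles that agree with its sign on every arc. The device–RB pairs of each cycle form an exchange. Adding any collection of these cycles keeps every arc flow between its two original values, which proves property 1.

A simple cycle visits the source at most once. If it does not visit the source, the selected devices are unchanged. Otherwise, it either uses two device arcs and replaces one device by another, or uses the return arc and adds or removes one device. This proves property 2.

The change of $U$ is consequently $0$, $u_j-u_i$, or $\pm u_i$, the last only for free size. The numbering preserves the sign of each of these quantities and spans at most $n$. This proves property 3. ∎

## Appendix C: Proofs of Lemmas 3 and 4

Give each allocation the score $(U-\lambda A,-A)$, ordered lexicographically. For an exchange $C$ between $z$ and $z'$,
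$$\operatorname{score}(z\triangle C)+\operatorname{score}(z'\triangle C)=\operatorname{score}(z)+\operatorname{score}(z').\tag{3}$$

*Lemma 3.* Let $z,z'$ both be $\lambda$-best. Neither term on the left of (3) exceeds the optimal score, so both equal it. Each exchange thus preserves $A$ and $U$, and hence $R$. Allocations with the same frontier point are $\lambda$-best for the same $\lambda$, so $R$ depends only on the frontier point.

Now let $\lambda>0$ be a breakpoint. Let $z$ and $z'$ represent the pieces to its left and right. Both maximize $U-\lambda A$. By the first coordinate of (3), so does $z\triangle C$ for every exchange $C$.

Among these maximizers, $z$ has the largest $A$, and therefore the largest $U$. No exchange can thus increase $U$. At least one decreases it, because $U(z')<U(z)$. Lemma 2 gives $R(z')<R(z)$. Since $R$ is an integer with range at most $Q$, there are at most $Q+1$ frontier points.

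*Lemma 4.* Let $z$ be $\lambda$-best in $\mathcal G$ and $z'$ be $\lambda$-best in $\mathcal G'$. At most $d$ exchanges contain a deleted pair, and each changes $R$ by at most $n$.

For any other exchange $C$, we have $z\triangle C\in\mathcal Z(\mathcal G)$ and $z'\triangle C\in\mathcal Z(\mathcal G')$. Optimality and (3) force $C$ to preserve the score. It therefore preserves $U$ and $R$. ∎

## Appendix D: Proofs of Theorems 1 and 2

*The search.* Frontier points form a strictly convex chain. If Refine receives two adjacent points, their chord is a supporting line and the call stops. Otherwise, it finds a frontier point strictly between them.

Thus Refine finds every frontier point between its arguments. Each call either discovers a point or certifies an adjacent pair. Including the two initial computations, finding $q$ points takes at most $2q$ assignment problems.

*Optimality.* Let $(z^*,s^*)$ be optimal, with $z^*\neq\emptyset$ and $s^*\in(\sigma_{l-1},\sigma_l]$. Then $z^*\subseteq\mathcal G_l$. Since $\lambda(s)$ is increasing, $\lambda(s^*)\in(\lambda_{l-1},\lambda_l]$. The algorithm therefore records a $\lambda(s^*)$-best allocation $z$ of $\mathcal G_l$.

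If $z$ were empty, (1) would give $G(z^*,s^*)<0$, contradicting optimality. Hence $z$ is nonempty, is feasible at $s^*$, and satisfies $G(z,s^*)\ge G(z^*,s^*)$. For free size, we always include the empty allocation among the candidates, which covers the case $z^*=\emptyset$.

*Complexity.* Let $L\le nM$ be the last index with an admissible allocation, and write $\rho_l=\rho_{\mathcal G_l}$. By Lemma 3, the number of frontier points found is at most
$$\sum_{l=1}^L\big(1+\rho_l(\lambda_{l-1})-\rho_l(\lambda_l)\big)
=L+\rho_1(\lambda_0)-\rho_L(\lambda_L)+\sum_{l<L}\big(\rho_{l+1}(\lambda_l)-\rho_l(\lambda_l)\big).$$
Each pair is deleted at most once. By Lemmas 2 and 4, the right-hand side is at most
$$nM+Q+n^2M\le nM(n+2).$$
This proves Theorem 1.

*The list.* For each $\mathcal G_l$, start Refine from the lexicographic maximizers of $(U,-A)$ and $(-A,U)$. These represent the first and last frontier points, so the search finds all of them, at most $Q+1$ in number. For free size, the last one is the empty allocation.

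The search does not involve $\eta_1,\eta_2$ or $S$. The optimality argument above applies to every choice of these parameters, which proves Theorem 2. ∎

## Appendix E: Proof of Theorem 3

**Step 1: Reductions.** Fix which of the $r$ exceptional devices are selected. There are $2^r$ choices, and every vertex of $\Pi$ is a vertex of the polytope for one of them. The exceptional devices now contribute a constant to $v(z)$, and no exchange adds or removes them. It suffices to prove the bound $O(k^2n^4)$ for one choice. Below, device indices refer to the remaining devices.

A sufficiently small perturbation of the data cannot decrease the number of vertices. To see this, choose for each vertex a linear functional maximized only there. After the perturbation, its maximizers are still among the allocations that mapped to that vertex. These sets of allocations are disjoint.

We may thus assume that the $v_i$ are distinct, are in strictly convex position, and determine no two parallel chords. Number them counterclockwise.

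Every vertex of $\Pi$ uniquely maximizes a functional with nonzero third coordinate. Since $a$ may be replaced by $-a$, it suffices to count the vertices that maximize
$$\langle y,v(z)\rangle-A(z)\qquad\text{for some }y\in\mathbb R^2.\tag{4}$$

**Step 2: The subdivision.** Let $Z$ be the convex hull of the incidence vectors of the allocations. Extend $v$ and $A$ linearly, and let $F(y)$ be the face of $Z$ that maximizes (4).

For each face of $Z$ on which $v$ is not injective, choose a nonzero direction $d$ parallel to that face with $v(d)=0$. Perturb $a$ so that $A(d)\ne0$ for these finitely many directions. Such a face cannot equal any $F(y)$, because (4) is constant on $F(y)$. Hence $v$ is injective on every $F(y)$.

The sets $v(F(y))$ are the projections of the lower faces of $\Pi$. They form an edge-to-edge subdivision of the polygon $v(Z)$, and each vertex of the subdivision is a single allocation.

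A two-dimensional polytope with $0/1$ vertices projects injectively onto two coordinates. It is therefore a triangle or a parallelogram. Let $N_\triangle$ and $N_\square$ count the two kinds of tiles.

Let $x(z)$ be the indicator vector of the selected devices. Two allocations joined by an edge of $Z$ differ by a single exchange. Otherwise, by Lemma 2, their midpoint would also be the midpoint of two other allocations. On an edge of the subdivision $v$ is not constant, so
$$x(z')-x(z)=e_j-e_i\qquad\text{for some }i\ne j,\tag{5}$$
where $e_i$ denotes a unit vector.

No two chords are parallel. Hence collinear consecutive edges would repeat the same replacement (5), which is impossible for $0/1$ vectors. If $v(Z)$ is a point or a segment, there are thus at most two vertices and we are done. Otherwise, each side of $v(Z)$ is a single edge. Different sides, oriented counterclockwise, use different ordered pairs $(i,j)$. There are consequently $N_\partial\le n(n-1)$ boundary edges.

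**Step 3: Counting the triangles.** Define an antisymmetric bilinear form by
$$\Omega(e_i,e_j)=\operatorname{sgn}(j-i).$$
Label each directed edge $z\to z'$ with $\Omega(x(z),x(z'))$. Reversing an edge negates its label.

Take a corner of a tile. Let $\alpha,\beta$ be the changes of $x$ along its two edges, ordered so that their images in the plane have positive determinant. By bilinearity, the counterclockwise sum of the labels is $\Omega(\alpha,\beta)$ for a triangle and $2\Omega(\alpha,\beta)$ for a parallelogram.

For a triangle, $\alpha$, $\beta$ and $\alpha-\beta$ all have the form (5). Thus $(\alpha,\beta)=\pm(e_j-e_i,e_l-e_i)$ for distinct $i,j,l$. The positive determinant means that $i,j,l$ are in counterclockwise order. Therefore
$$\Omega(\alpha,\beta)=\operatorname{sgn}(j-i)+\operatorname{sgn}(l-j)+\operatorname{sgn}(i-l)=1.$$

For a parallelogram, the vectors $x$, $x+\alpha$, $x+\beta$ and $x+\alpha+\beta$ are all $0/1$. Hence $\alpha=e_j-e_i$ and $\beta=e_l-e_g$ involve four distinct devices, and
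$$\Omega(\alpha,\beta)=\operatorname{sgn}(l-j)-\operatorname{sgn}(g-j)-\operatorname{sgn}(l-i)+\operatorname{sgn}(g-i).$$

- If the chords $v_iv_j$ and $v_gv_l$ do not cross, this expression is $0$.
- If they cross, the positive determinant forces the counterclockwise order $i,g,j,l$, and the expression is $2$.

Every parallelogram therefore has a nonnegative sum.

Now add the sums over all tiles. Interior edges cancel. Each boundary label has absolute value $|\Omega(x,e_j-e_i)|\le2k$. It follows that
$$N_\triangle\le2kN_\partial\le2kn^2.\tag{6}$$

**Step 4: Counting the parallelograms.** Associate with an edge $zz'$ the line
$$\{y:\ \langle y,v(z')-v(z)\rangle=A(z')-A(z)\}.$$
Opposite sides of a parallelogram have the same difference of incidence vectors, and hence the same line.

Starting from any edge, move repeatedly to the opposite side of the adjacent parallelogram, always in the same normal direction. Each move makes strict progress in that direction. The process ends at an edge of a triangle or at the boundary. By (6), the number of distinct lines is at most
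$$3N_\triangle+N_\partial\le7kn^2.$$

If $F(y)$ is a parallelogram, then $y$ is the intersection of the two nonparallel lines of its sides. The point $y$ determines the tile. Thus $N_\square\le(7kn^2)^2/2$.

The subdivision has at most $3N_\triangle+4N_\square=O(k^2n^4)$ vertices, which completes the proof. ∎

## Appendix F: Proofs of Theorem 4 and the Corollaries

*Theorem 4.* Take $v_i=(u_i,w_i)$. For each admissible size $k\ge1$, each $\theta\in\{\theta_i\}$ and each $\sigma\in\{\sigma_{i,m}\}$, consider
$$\mathcal G=\{(i,m):\theta_i\le\theta,\ \sigma_{i,m}\ge\sigma\}.$$
There are at most $n^2M^2$ such choices. For each nonempty polytope $\Pi$, list one allocation per vertex. Add the empty allocation if it is admissible.

Let $(z^*,s^*,t^*)$ be an optimum with $z^*\neq\emptyset$. Choose $k=|z^*|$, $\sigma=\sigma(z^*)$, and $\theta$ equal to the largest $\theta_i$ in $z^*$. Every allocation in $\mathcal Z(\mathcal G)$ is feasible at $(s^*,t^*)$. At these values, (2) is an affine function on $\Pi$, so a listed allocation is also optimal.

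It remains to enumerate the vertices. Maximizing a linear functional over $\Pi$ is an assignment problem. Breaking ties lexicographically by the three coordinates returns a vertex.

Start with one vertex. Describe the convex hull of the vertices found so far by linear inequalities, and maximize the left-hand side of each inequality over $\Pi$. Add any violating vertex, and stop when there is none. The final hull is $\Pi$. In dimension three, this takes a number of operations polynomial in $n$, $M$ and the number of vertices. Theorem 3 gives the claimed bound. ∎

*Corollary 1.* Let $X=\{v_i\}$, $Y=\{q_m\}$ and $a_{i,m}=\|q_m-v_i\|^2$. After translation by $y$, an injection $z$ costs
$$A(z)-2\langle y,v(z)\rangle$$
plus a term independent of $z$. A vertex of $\Pi$ minimizes this cost, and Theorem 3 applies with $r=0$. ∎

*Corollary 2.* Equalize the SNRs at their minimum $s$, as in Lemma 1. This does not decrease $\Psi$. Let $\mathcal G_l$ be the set of pairs usable at $s$.

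Add the cone $\{(\Delta U,\Delta A):\Delta U\le0,\ \Delta A\ge0\}$ to the convex hull of the pairs $(U,A)$ of $\mathcal Z(\mathcal G_l)$. The vertices of the resulting polyhedron are the frontier points. The given allocation is therefore dominated by a convex combination of frontier points.

At this SNR, $T^{co}$ is constant and $E^{co}$ is proportional to $A$. Monotonicity and quasi-convexity show that one of the frontier points has at least as large a value of $\Psi$. ∎

## Appendix G: Proofs of the Propositions

*Proposition 1.* Set $S=B=N_1=h_1=h_2=\eta_1=\eta_2=1$. Let $(u_1,u_2)=(5,4)$ and $(p_1^{\max},p_2^{\max})=(\epsilon,1)$, where $0<\epsilon<1$.

IVES starts with duration $1/\log_2(1+\epsilon)$. Both devices then need the same energy, which is at most $1$, so IVES selects device 1. The cost $(1+p)/\log_2(1+p)$ decreases on $(0,1]$. The power update therefore returns $p=\epsilon$, and the duration never changes.

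Ignoring the common computation cost, IVES attains
$$5-\frac{1+\epsilon}{\log_2(1+\epsilon)},$$
which tends to $-\infty$ as $\epsilon\to0$. Device 2 with power $1$ attains $2$. ∎

*A common observation.* For any nonempty $z$,
$$\lim_{\eta_2\to0}\ \max_{s\le\sigma(z)}G(z,s)=U(z)-\gamma\eta_1A(z).\tag{7}$$
The upper bound follows from $s\ge\ln(1+s)$, and the lower bound from taking $s=\sqrt{\eta_2}$.

Consider a frontier point of the set of all pairs. Choose $\gamma\eta_1$ in the interior of its linear piece and $\eta_2$ sufficiently small. By (7), every optimal allocation has that frontier point. Hence a list valid for all weights must represent every frontier point.

*Proposition 2.* Take $u_i=i$, $h_i=i^{-2}$ and $N_m=(2n)^m$. Let $i_m$ be the device on RB $m$. By the rearrangement inequality, a maximizer of $U-\lambda A$ has $i_1>\dots>i_k$. Hence
$$k-m+1\le i_m\le n-m+1.\tag{8}$$

RB $m$ contributes $i_m-\lambda(2n)^mi_m^2$. Its preference between devices $i$ and $i+1$ changes at
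$$\lambda=\frac1{(2n)^m(2i+1)}\in\big((2n)^{-m-1},(2n)^{-m}\big).$$
For $\lambda$ in this interval, all earlier RBs prefer their upper limit in (8), and all later RBs prefer their lower limit. These separate choices, together with the best choice for RB $m$, are distinct devices. They are therefore jointly optimal.

Each RB produces $n-k$ breakpoints, and the intervals are disjoint. There are thus $k(n-k)+1$ frontier points, and the common observation completes the proof. ∎

*Proposition 3.* We use the following consequence of Carstensen's construction [11], stated in [12]. The convex hull of the $n\times n$ permutation matrices has a planar linear projection with $2^{\Omega(\log^2n)}$ vertices.

Each vertex uniquely maximizes a functional in one of the four open quadrants. After changing the signs of the coordinates if necessary, at least a quarter of the vertices uniquely maximize $U-\lambda A$ for some $\lambda>0$.

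Use the coefficients of this projection as $u_{i,m}$ and $a_{i,m}$. Adding a constant to all coefficients makes them positive and only translates the polygon. Set $N_m=1$ and $h_{i,m}=1/a_{i,m}$. The limit (7) remains valid for RB-dependent contributions, so a list valid for all weights must represent all these vertices. ∎
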